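# Nearest Neighbour Classification by Voting over Random Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

With noisy labels, the nearest neighbour classifier (1-NN) generally misses the Bayes error whichever norm is used, and the classical remedy is to consult $k\to\infty$ neighbours. In this paper we ask whether randomness in the norm can do the work of a large $k$. We run 1-NN on the whole sample with many random norms and take a majority vote.

We first determine, among all probability measures on $\mathbb R^d$, those for which some rotation invariant sequence of random norms makes this vote consistent under every labelling. They are exactly the measures for which projection onto a random line shrinks the nearest neighbour distance by an unbounded factor, and a single one-parameter family of norms serves all of them. For measures that vanish on sets of zero length, the condition says that no rectifiable curve has positive mass. We then prove that the vote attains the minimax rate for Hölder regression functions when $d\ge3$, while in the plane every vote loses a logarithm. Finally, we show that for $d\ge4$ the vote has the same leading bias as Euclidean $k$-NN and a strictly smaller leading variance, although it reproduces every training label.

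# Chapter 1. An Introduction to Voting over Norms

In this chapter we describe the problem and the results informally. We then define the voting classifier and collect what we need from Stone's theorem.

## 1.1 An Informal Introduction

Suppose we pick a direction at random, stretch the dataset along it by a large factor $\lambda$, and look up the nearest neighbour of the query. In the original coordinates the balls are now thin discs. The first sample point met by a growing disc is typically one of the roughly $\lambda$ points closest to the query, and which one it is depends on the direction. A vote over many directions therefore averages many labels, although each voter sees only one. On the other hand, if the data lie on a smooth curve, nearly all the discs cut out the same short arc, and the voters agree.

Hatko [14] studied $k$-NN with a sequence of random norms, with the aim of improving on the Euclidean norm. He proved universal consistency when the norms come from a bounded family, $k\to\infty$ and $k/n\to0$. In that theorem the noise is removed by $k$, and the random norm is shown to be harmless. We ask when the random norm can remove the noise by itself.

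Votes of nearest neighbour classifiers with randomized distances have long been used in practice. Bay [2] and Ho [15] randomize the features, and Zhou and Yu [24] combine resampling with random $\ell^p$ norms; see also [6, 11]. The closest theoretical result is a negative one. Lin and Jeon [16] showed that, for coordinatewise monotone distances and a density bounded above and below on a cube, such a vote has variance at least of order $(\log n)^{-(d-1)}$. Interpolating median forests are known to be consistent with logarithmic rates [1]. Bagged 1-NN does much better, but each voter must then use a vanishing fraction of the sample [4, 13, 20].

Our voters keep the whole sample and may use any norms. We prove the following.

- Theorem 2.4.1, our main result, gives a necessary and sufficient condition for random norms to replace $k\to\infty$. It makes no assumption on the distribution.
- Theorem 3.2.2 makes the condition geometric for measures that vanish on sets of zero length. The best limiting error of a local, rotation invariant vote is the 1-NN error on the part of the measure carried by curves, plus the Bayes error on the rest.
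- Theorems 4.1.1 and 4.2.1 give the best rate of a vote for bounded densities in every dimension $d\ge2$.
- Theorem 4.3.2 compares the vote with $k$-NN at the level of constants.

## 1.2 The Voting Classifier

Throughout, $d\ge2$. We write $|v|$ for the Euclidean norm, $B_r(x)$ for the open Euclidean ball, and $\omega_d$ for the volume of the unit ball. The letters $c,C$ denote positive constants that may change from line to line and never depend on $n$.

The query $(X,Y)$ and the labelled sample $(X_1,Y_1),\dots,(X_n,Y_n)$ are iid in $\mathbb R^d\times\{0,1\}$. We let $\mu$ be the law of $X$ and $\eta(x)=\mathbb P(Y=1\mid X=x)$. The Bayes error is $\ell^*=\mathbb E\min\{\eta(X),1-\eta(X)\}$.

A *random norm* is a random continuous function on $\mathbb R^d$ that is almost surely a norm and is independent of the sample and the query. The symbols $\mathbb E_\rho$ and $\mathbb P_\rho$ refer to the randomness in $\rho$ alone.

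**Definition 1.2.1.** For a norm $\rho$, let $w_i^\rho(x)=1/m$ if $i$ is one of exactly $m$ indices minimizing $\rho(X_i-x)$, and let $w_i^\rho(x)=0$ otherwise. Given random norms $(\rho_n)$, put
$$W_{ni}(x)=\mathbb E_{\rho_n}\,w_i^{\rho_n}(x),\qquad \eta_n(x)=\sum_{i=1}^nW_{ni}(x)Y_i .$$
The *vote* over $(\rho_n)$ predicts 1 if $\eta_n(x)\ge1/2$, and 0 otherwise. Its probability of error is denoted by $L_n$. It is *consistent on $\mu$* if $L_n\to\ell^*$ for every regression function $\eta$.

If the sample points are distinct, then $\eta_n(X_i)=Y_i$ for all $i$. In practice one would average over $m$ independent norms, which adds to $\eta_n(x)$ a centred error of variance at most $1/(4m)$. We abbreviate $W_i=W_{ni}(X)$ and $M_n=\max_iW_i$.

The letter $\theta$ always denotes a uniformly distributed unit vector, independent of the sample and the query. We will often use the elementary bound
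$$\mathbb P\big(|\langle v,\theta\rangle|\le t|v|\big)\le C_d\,t\qquad(v\ne0,\ t>0).\tag{1.1}$$
A random norm $\rho$ is *isotropic* if $\rho\circ U$ has the same law as $\rho$ for every orthogonal matrix $U$. A vote is isotropic if all its norms are.

**Lemma 1.2.2.** Without changing the weights $W_{ni}$, we may assume that an isotropic random norm $\rho$ comes with a uniform unit vector $\theta$ such that
$$|\langle v,\theta\rangle|\le\rho(v)\le|v|\qquad\text{for all }v.\tag{1.2}$$

*Proof.* Rescale $\rho$ so that its maximum on the unit sphere is 1, and let $\theta_0$ be the lexicographically first maximizer. By the Hahn–Banach theorem there is a linear functional bounded by $\rho$ that takes the value 1 at $\theta_0$. Its Euclidean norm is at most 1, so it is $\langle\cdot,\theta_0\rangle$. Now replace $(\rho,\theta_0)$ by $(\rho\circ U^{-1},U\theta_0)$, where $U$ is an independent uniform orthogonal matrix. ∎

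## 1.3 Stone's Theorem

The next result is due to Stone [21]; see also [10, Theorem 6.3] and its proof.

**Theorem 1.3.1 (Stone).** Let $W_i$ be nonnegative weights that sum to one and depend only on $X,X_1,\dots,X_n$. Consider the following conditions.

1. $\mathbb E\sum_iW_i\,g(X_i)\le C\,\mathbb E\,g(X)$ for every measurable $g\ge0$.
2. $\mathbb E\sum_iW_i\mathbf 1\{|X_i-X|>a\}\to0$ for every $a>0$.
3. $\mathbb E M_n\to0$.

The first two conditions imply
$$\mathbb E\sum_iW_i\big(\eta(X_i)-\eta(X)\big)^2\to0,\tag{1.3}$$
and all three imply $L_n\to\ell^*$.

We call a vote *local* if it satisfies the second condition. The labels are conditionally independent, so Jensen's inequality gives
$$\mathbb E\big[(\eta_n(X)-\eta(X))^2\mid X,X_1,\dots,X_n\big]\le\sum_iW_i\big(\eta(X_i)-\eta(X)\big)^2+\frac14\sum_iW_i^2 .\tag{1.4}$$
The excess error on an event $\{X\in A\}$ is at most $2\,\mathbb E[|\eta_n(X)-\eta(X)|\mathbf 1_A(X)]$. Hence, under the first two conditions, the excess error tends to zero on every Borel set $A$ with $\mathbb E[M_n\mathbf 1_A(X)]\to0$.

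The next two lemmas are a standard form of Stone's geometric argument.

**Lemma 1.3.2.** Let $\rho$ be a norm, and let $x_1=z+a_1u_1$ and $x_2=z+a_2u_2$ with $a_1\ge a_2>0$. If $\rho(x_1-z)\le\rho(x_1-x_2)$, then $\rho(u_1-u_2)\ge\rho(u_1)$.

*Proof.* We have $a_1\rho(u_1)\le\rho(a_1u_1-a_2u_2)\le(a_1-a_2)\rho(u_1)+a_2\rho(u_1-u_2)$. ∎

**Lemma 1.3.3.** Every vote satisfies the first condition of Stone's theorem, with $C=3^d+1$.

*Proof.* It suffices to treat a fixed norm $\rho$. Put $X_0=X$, and let $w_{ji}$ be the weight of $X_i$ when $X_j$ is the query and the other $n$ points are the sample. By exchangeability,
$$\mathbb E\sum_iw_{0i}\,g(X_i)=\mathbb E\Big[g(X_0)\sum_jw_{j0}\Big].$$
The points $X_j$ equal to $X_0$ contribute at most 1 to the last sum. For the other points with $w_{j0}>0$, the vectors $(X_j-X_0)/\rho(X_j-X_0)$ are at mutual $\rho$-distance at least 1, by Lemma 1.3.2. The open $\rho$-balls of radius $1/2$ around them are disjoint and lie in a $\rho$-ball of radius $3/2$. So there are at most $3^d$ of them. ∎

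**Lemma 1.3.4.** If a vote is consistent on $\mu$, then $\mathbb EM_n\to0$.

*Proof.* Suppose that $\mathbb P(M_n\ge a)\ge a>0$ for infinitely many $n$, and take $\eta\equiv1/2+a/32$. We can generate the labels from fair signs $\varepsilon_i$ and Bernoulli variables $\xi_i$ of mean $a/16$, all independent. We set $2Y_i-1=\varepsilon_i$ if $\xi_i=0$, and $Y_i=1$ otherwise. Then
$$2\eta_n(X)-1\le\sum_iW_i\varepsilon_i+2\sum_iW_i\xi_i .$$
Given the points, the first term is at most $-M_n$ with probability at least $1/4$, by symmetry. The second is at least $a$ with probability at most $1/8$, by Markov's inequality. So for these $n$ the vote predicts 0 with probability at least $a/8$, and $L_n-\ell^*\ge a^2/128$. ∎

# Chapter 2. Consistency of the Vote

In this chapter we characterize the measures on which an isotropic vote can be consistent. We first state the condition and prove that it is sufficient. We then show that bounded families of norms fail, and use the same idea to prove necessity.

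We compare the nearest neighbour distance before and after projecting onto a random line:
$$R_n(x)=\min_i|X_i-x|,\qquad \Pi_n(x)=\min_i|\langle X_i-x,\theta\rangle| .$$
We omit the argument when $x=X$. Clearly $\Pi_n\le R_n$.

**Definition 2.0.1.** The *projection condition* holds on a Borel set $A$ if
$$\mathbb P(X\in A,\ \Pi_n>\delta R_n)\to0\qquad\text{for every }\delta>0 .$$
We say that $\mu$ satisfies the projection condition if this holds with $A=\mathbb R^d$.

## 2.1 The Family of Stretched Norms

For $\lambda\ge1$ we define the *stretched norm*
$$\rho_{\theta,\lambda}(v)=\max\{|v|/\lambda,\ |\langle v,\theta\rangle|\}.$$
It is isotropic and satisfies (1.2). The *stretched vote* is the vote over $(\rho_{\theta,\lambda_n})$. We write $T_n=\min_i\rho_{\theta,\lambda_n}(X_i-X)$.

**Lemma 2.1.1.** If $\lambda_n=o(n)$, then $\lambda_nT_n\to0$ in probability and the stretched vote is local, for every $\mu$.

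*Proof.* Fix $\theta$ and $0<a\le L$. Tile $\mathbb R^d$ by boxes with side $a/(\lambda_n\sqrt d)$ along $\theta$ and side $a/\sqrt d$ in the other directions. If $\lambda_nT_n>a$, the box containing $X$ holds no sample point. At most $C\lambda_n(L/a)^d$ boxes meet $B_L(0)$, and each box $Q$ satisfies $\mu(Q)(1-\mu(Q))^n\le1/n$. Hence
$$\mathbb P(\lambda_nT_n>a)\le\mathbb P(|X|\ge L)+C(L/a)^d\lambda_n/n .$$
Let $n\to\infty$ and then $L\to\infty$. Locality follows because every nearest neighbour $z$ has $|z-X|\le\lambda_nT_n$. ∎

**Lemma 2.1.2.** Suppose the projection condition holds on $A$. Then there is a sequence $1\le\lambda_n^0=o(n)$ such that the stretched vote has $\mathbb E[M_n\mathbf 1_A(X)]\to0$ whenever $\lambda_n\ge\lambda_n^0$.

*Proof.* If $X$ is an atom of $\mu$, the weight is eventually shared equally by a growing number of copies of $X$, so $M_n\to0$. We may therefore assume that $A$ contains no atoms. Then $R_n>0$ almost surely on $\{X\in A\}$.

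If $X_i$ is a nearest neighbour and $T_n\le\delta R_n$, then $|\langle X_i-X,\theta\rangle|\le\delta|X_i-X|$. So (1.1) gives
$$M_n\le\mathbb P_\theta(T_n>\delta R_n)+C_d\,\delta\qquad\text{on }\{R_n>0\}.\tag{2.1}$$

Choose $\delta_n\in[1/n,1]$ tending to zero so slowly that $\mathbb P(X\in A,\ \Pi_n>\delta_n^3R_n)\to0$, and put $\lambda_n^0=n\delta_n$. By (1.1) and the union bound, outside an event of probability $C_d\delta_n$ we have
$$|X_i-X|\le(n/\delta_n)\,|\langle X_i-X,\theta\rangle|\qquad\text{for all }i .$$
If also $\Pi_n\le\delta_n^3R_n$, the point attaining $\Pi_n$ is within distance $n\delta_n^2R_n$ of $X$, and so $T_n\le\delta_nR_n$. Now apply (2.1) with $\delta=\delta_n$. ∎

## 2.2 Failure of Bounded Families of Norms

Let $\rho\le|\cdot|$ be a norm and let $\tau>0$. We say that the query $x$ is *$\tau$-transversal* if every $\rho$-nearest neighbour $z$ of $x$ satisfies
$$\rho(z-x)\ge\tau|z-x|>0 .$$
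Hatko [14] gives a configuration in which one query has $n$ different nearest neighbours as the norm ranges over a bounded family. The next proof shows that on average their number is bounded. Letting the shape of the ball vary with its centre in this way is familiar from Morse's covering theorem [18].

**Lemma 2.2.1.** Let $\rho\le|\cdot|$ be a random norm, and let $p$ be the probability that $X$ is $\tau$-transversal. Then $\mathbb EM_n\ge p^2(1+2/\tau)^{-d}$.

*Proof.* Put $X_0=X$. Call $X_i$ a *candidate* for $X_j$ if, with positive $\mathbb P_\rho$-probability, it is a $\rho$-nearest neighbour of $X_j$ among the other points and $\rho(X_i-X_j)\ge\tau|X_i-X_j|>0$.

Suppose $X_i$ is a candidate for both $X_j$ and $X_l$, where $j\neq l$ and $|X_j-X_i|\ge|X_l-X_i|$. Let $u_j,u_l$ be the Euclidean unit vectors pointing from $X_i$ to these points. We apply Lemma 1.3.2 with a norm that makes $X_i$ a candidate for $X_j$, and find
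$$|u_j-u_l|\ge\rho(u_j-u_l)\ge\rho(u_j)\ge\tau .$$
So $X_i$ is a candidate for at most $(1+2/\tau)^d$ points. By exchangeability, the number $N$ of candidates for $X$ has $\mathbb EN\le(1+2/\tau)^d$.

The total weight of these candidates has mean at least $p$, and it is at most $\min\{1,NM_n\}\le\sqrt{NM_n}$. The Cauchy–Schwarz inequality gives $p^2\le\mathbb EN\cdot\mathbb EM_n$. ∎

**Corollary 2.2.2.** If all the norms $\rho_n$ lie between two fixed norms, the vote is not consistent on any nonatomic $\mu$.

*Proof.* After rescaling, $\tau|\cdot|\le\rho_n\le|\cdot|$ for some $\tau>0$. Apply Lemma 2.2.1 with $p=1$, and then Lemma 1.3.4. ∎

## 2.3 Necessity of the Projection Condition

Suppose that $\Pi_n>\delta R_n$ with a fixed positive probability. By (1.2), an extra sample point in $B_{\delta R_n}(X)$ would then be the nearest neighbour in the random norm. This settles the matter if that ball has mass of order $1/n$. For a general measure it need not, because the mass near $X$ may be spread thinly over a great many scales around some centre.

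We locate such centres with the following theorem of Grigor'yan, Netrusov and Yau [12, Theorem 1.1]. An *annulus* is a set $A=\{x:r\le|x-a|<R\}$ with $0\le r<R<\infty$, and its *double* is $2A=\{x:r/2\le|x-a|<2R\}$.

**Theorem 2.3.1 (Grigor'yan–Netrusov–Yau).** There is $c_d>0$ with the following property. For every finite nonatomic Borel measure $\nu$ on $\mathbb R^d$ and every integer $m\ge1$, there are $m$ annuli, each of measure at least $c_d\,\nu(\mathbb R^d)/m$, whose doubles are disjoint.

The next two lemmas deal with the many scales. Roughly, they say that if distant points project close to the centre, then at most scales they also project close to the query.

**Lemma 2.3.2.** Let $I$ be an interval of length at most 1, and let $0<\varepsilon\le1$. Let $t_1,\dots,t_J>0$ satisfy $t_{j+1}\le t_j/2$, and let $|b_j|\le t_j$. Let $(s_z,a_z)$ be finitely many pairs of real numbers with $0<a_zt_1\le\sqrt d$. Put
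$$E_j=\{s\in I:|s-s_z|\le3a_zt_j\text{ for some }z\},$$
$$F_j=\{s\in I:|s-s_z-a_zb_j|\ge\varepsilon a_zt_j\text{ for all }z\}.$$
Then $\sum_j\operatorname{vol}(E_j\cap F_j)\le C\sqrt J$, where $C$ depends only on $d$ and $\varepsilon$.

*Proof.* Rounding each $a_z$ up to an integer power of $1+\varepsilon/2$, and then replacing $\varepsilon$ by $\varepsilon/4$, only enlarges the sets. So we may assume that the $a_z$ are powers of a number $q>1$ depending only on $\varepsilon$, and that $a_zt_1\le2\sqrt d$.

Fix $i$ with $F_i\neq\emptyset$. For each power $a$ of $q$, let
$$S_a=\{s_z:a_z=a,\ \operatorname{dist}(s_z,F_i)\le3at_i\}.$$
We only consider those $a$ for which $S_a$ is nonempty. Let $S_a(r)$ be the closed $r$-neighbourhood of $S_a$. Its length is a concave function of $r$ that vanishes at 0, so $\operatorname{vol}S_a(Kr)\le K\operatorname{vol}S_a(r)$ for $K\ge1$.

Let $j\ge i$ and $s\in F_i\cap E_j\cap F_j$. Take $z$ with $|s-s_z|\le3a_zt_j$, and put $a=a_z$. Then $s_z\in S_a$ because $s\in F_i$. Since also $s\in F_j$,
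$$\varepsilon at_j\le\operatorname{dist}(s-ab_j,S_a)\le4at_j .$$
For given $u$ and $a$, at most $C$ indices $j$ satisfy $\varepsilon at_j\le\operatorname{dist}(u,S_a)\le4at_j$. Length is translation invariant, so
$$\sum_{j\ge i}\operatorname{vol}(F_i\cap E_j\cap F_j)\le C\sum_a\operatorname{vol}S_a(4at_i)\le C\sum_a\operatorname{vol}S_a(\varepsilon at_i/2).\tag{2.2}$$

By the definitions of $F_i$ and $S_a$, every point $u$ of the translate $S_a(\varepsilon at_i/2)+ab_i$ satisfies
$$\varepsilon at_i/2\le\operatorname{dist}(u,F_i)\le5at_i .$$
A given $u$ can satisfy this for at most $C$ values of $a$, and only if it lies within $10\sqrt d$ of $I$. Hence (2.2) is at most $C$.

Summing over $i$ shows that $N=\sum_j\mathbf 1_{E_j\cap F_j}$ has $\int_IN^2\le CJ$. Therefore $\int_IN\le C\sqrt J$. ∎

**Lemma 2.3.3.** Let $0<\delta\le1$. Let $x_1,\dots,x_J$ be nonzero vectors with $|x_{j+1}|\le|x_j|/2$, and let $Z$ be a finite set of vectors with $|z|\ge|x_1|$. Let $H_j$ be the event that
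$$\min_{z\in Z}|\langle z,\theta\rangle|\le3|x_j|\qquad\text{and}\qquad\min_{z\in Z}|\langle z-x_j,\theta\rangle|\ge\delta|x_j| .$$
Then $\sum_j\mathbb P(H_j)\le C\sqrt J$, where $C$ depends only on $d$ and $\delta$.

*Proof.* Put $t_j=|x_j|$. The probability of $H_j$ is proportional to the volume of $G_j=\{r\theta:1/2\le r\le1,\ \theta\in H_j\}$. Cover the closed unit ball by a bounded number of axis-parallel cubes of diameter $\delta/4$. Fix one such cube $Q$ and a point $w_Q\in Q$ with $|w_Q|\le1$, and put $b_j=\langle x_j,w_Q\rangle$. Every $w\in G_j\cap Q$ satisfies
$$|\langle z,w\rangle|\le3t_j\ \text{ for some }z,\qquad|\langle z,w\rangle-b_j|\ge\delta t_j/4\ \text{ for all }z.\tag{2.3}$$

Split $Z$ into $2d$ classes, according to a signed coordinate vector $e$ with $\langle z,e\rangle\ge|z|/\sqrt d$. If (2.3) holds for $Z$, then it holds for one of the classes, so we may fix the class.

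On a segment $\{w_0+se:s\in I\}$ of $Q$ we can write $\langle z,w\rangle=(s-s_z)/a_z$, where $a_z=1/\langle z,e\rangle\le\sqrt d/t_1$. Now (2.3) says that $s\in E_j\cap F_j$, in the notation of Lemma 2.3.2 with $\varepsilon=\delta/4$. We apply that lemma and integrate over the segments. ∎

**Lemma 2.3.4.** If an isotropic vote has $\mathbb EM_n\to0$, then $\mu$ satisfies the projection condition.

*Proof.* Suppose the condition fails. The probability that $X$ is an atom and $\Pi_n>0$ tends to zero. So there are $\delta\in(0,1]$ and infinitely many $n$ with
$$\mathbb P(X\text{ is not an atom},\ \Pi_n>\delta R_n)\ge\delta .$$
Fix such an $n$, and normalize $\rho=\rho_n$ as in (1.2). Choose $0<\tau\le\delta/4$ with $C_d\tau\le\delta/32$. We show that $X$ is $\tau$-transversal with probability at least $c(d,\delta)>0$. By Lemma 2.2.1, this contradicts $\mathbb EM_n\to0$.

*Step 1: the annuli.* Let $r(x)=\sup\{r\ge0:\mu(B_r(x))\le\delta/(8n)\}$. Then $\mathbb P(R_n<r(X))\le\delta/8$. It follows that the set
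$$G=\{x:\mu(\{x\})=0,\ \mathbb P(\Pi_n(x)>\delta r(x))\ge\delta/4\}$$
has $\mu(G)\ge\delta/2$. Put $m=\lceil8n/\delta\rceil$, and apply Theorem 2.3.1 to $\mu|_G$ with $2m$ annuli. Their doubles are disjoint, so at least $m$ of them satisfy
$$\mu(A\cap G)\ge c/n,\qquad\mu(2A)\le\delta/(8n).$$

Fix such an annulus $A$, and take its centre as the origin. For nonzero $x\in A\cap G$ we have $B_{|x|/2}(x)\subseteq2A$, and so $r(x)\ge|x|/2$. Let $F_x$ be the event that
$$X_i\notin2A\quad\text{and}\quad|\langle X_i-x,\theta\rangle|>\delta|x|/2\qquad\text{for }i=2,\dots,n .$$
Then $\mathbb P(F_x)\ge\delta/4-\delta/8=\delta/8$.

*Step 2: good pairs.* Call an ordered pair $(x,x')$ of points of $A\cap G$ *good* if the following event has probability at least $\delta/32$: the points $X_2,\dots,X_n$ avoid $2A$, and the query $x$ is $\tau$-transversal for the sample $x',X_2,\dots,X_n$.

We claim that there is $K=K(d,\delta)$ such that any $K$ distinct nonzero points of $A\cap G$ contain a good pair. By (1.1) and (1.2), for any $x\ne x'$,
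$$\mathbb P\big(\rho(x'-x)<\tau|x'-x|\big)\le\delta/32.\tag{2.4}$$
There are two cases.

(i) Two of the points satisfy $|x'-x|\le\delta|x|/2$. On $F_x$, the point $x'$ is then the only $\rho$-nearest neighbour of $x$, by (1.2). The pair is good by (2.4).

(ii) No two of the points do. Then each shell $\{2^l\le|x|<2^{l+1}\}$ holds at most $(1+8/\delta)^d$ of them. We can therefore select $x_1,\dots,x_{J+1}$ with $|x_{j+1}|\le|x_j|/2$, where $J\to\infty$ as $K\to\infty$.

Condition on $X_2,\dots,X_n$, and let $Z$ consist of those that have norm at least $|x_1|$. Apply Lemma 2.3.3 with $\delta/2$ in place of $\delta$, and take expectations. If $K$ is large enough, some $j\le J$ has $\mathbb P(H_j)\le\delta/16$. Put $(x,x')=(x_j,x_{j+1})$.

Suppose that $F_x$ occurs and $H_j$ does not. The second inequality defining $H_j$ holds on $F_x$, so the first one fails. That is, every $z\in Z$ has $|\langle z,\theta\rangle|>3|x|$.

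Let $z\neq x'$ be a $\rho$-nearest neighbour of $x$. Then $\rho(z-x)\le|x'-x|\le2|x|$, so $|\langle z,\theta\rangle|\le3|x|$ and $z\notin Z$. As $z\notin2A$, the point $z$ lies in the central hole of $2A$, and so $|z-x|\le2|x|$. Hence
$$\rho(z-x)>\delta|x|/2\ge\tau|z-x| .$$
The neighbour $x'$ is covered by (2.4). The event in the definition of a good pair thus has probability at least $\delta/8-\delta/16-\delta/32=\delta/32$, which proves the claim.

*Step 3: counting.* Draw $K$ independent points from $\mu$ conditioned on $A\cap G$. They are almost surely distinct and nonzero. By the claim and the union bound, two such points form a good pair with probability at least $K^{-2}$.

For each of our $m$ annuli $A$ and each index $i$, consider the event that $X,X_i\in A\cap G$, the other sample points avoid $2A$, and $X$ is $\tau$-transversal. These $mn$ events are disjoint. Each has probability at least $(c/n)^2K^{-2}\delta/32$. Since $m\ge n$, their total probability is at least $c(d,\delta)$. ∎

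## 2.4 Characterization of Consistency

We can now prove the main theorem.

**Theorem 2.4.1.** For any Borel probability measure $\mu$ on $\mathbb R^d$, the following are equivalent.

- (a) $\mu$ satisfies the projection condition.
- (b) There is a sequence $1\le\lambda_n^0=o(n)$ such that the stretched vote is consistent on $\mu$ whenever $\lambda_n^0\le\lambda_n=o(n)$.
- (c) Some isotropic vote is consistent on $\mu$.
- (d) Some vote, not necessarily isotropic, is consistent on every image of $\mu$ under an orthogonal map.

*Proof.* Assume (a). We check the three conditions of Stone's theorem for the stretched vote.

1. The first condition is Lemma 1.3.3.
2. The second follows from Lemma 2.1.1.
3. The third follows from Lemma 2.1.2.

This proves (b). Clearly (b) implies (c), and (c) implies (d).

Assume (d), with norms $\rho_n$. By Lemma 1.3.4, for each fixed orthogonal $U$ the vote over $(\rho_n\circ U)$ has $\mathbb EM_n\to0$ under $\mu$. Now let $U$ be uniform and independent. The resulting vote is isotropic, and its weights are averages of the previous weights. The maximum is a convex function, so dominated convergence shows that this vote also has $\mathbb EM_n\to0$. Lemma 2.3.4 gives (a). ∎

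The sequence $\lambda_n^0$ depends on $\mu$. We can remove this dependence by splitting the sample.

**Corollary 2.4.2.** Given $2n$ labelled points, build the stretched votes with $\lambda=1,\dots,n$ from the first half, and keep one that makes the fewest errors on the second half. This single learning rule is consistent on every $\mu$ on which some isotropic vote is consistent.

*Proof.* By Hoeffding's inequality and the union bound, its expected error exceeds that of the choice $\lambda=\lceil\lambda_n^0\rceil$ by at most $C\sqrt{\log n/n}$. ∎

For most measures met in applications, a fixed sequence is enough.

**Corollary 2.4.3.** Suppose that $\mu(B_r(x))=o(r/\log(1/r))$ as $r\to0$, for $\mu$-almost every $x$. Then the stretched vote with $\lambda_n=n/\log n$ is consistent on $\mu$. This includes every density on $\mathbb R^d$ or on a smooth submanifold of dimension at least two.

*Proof.* We have $\mathbb P(\lambda_nR_n<1)\le\mathbb E\min\{1,n\mu(B_{1/\lambda_n}(X))\}\to0$. With Lemma 2.1.1, this shows that $T_n/R_n\to0$ in probability. Stone's third condition now follows from (2.1), and the first two hold as before. ∎

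# Chapter 3. Voting and Rectifiable Curves

In this chapter we give the projection condition a geometric meaning. We split the measure into a part carried by curves and a remainder, and find the limiting error on each.

We write $\mathcal H^1$ for length, that is, one-dimensional Hausdorff measure. Except in Example 3.2.3, we assume that **$\mu$ vanishes on sets of zero length**.

An *arc* is the image of an injective $C^1$ map $\gamma$ on a compact interval with $|\gamma'|=1$. Among all countable unions of arcs we fix one, $\mathcal C$, of largest $\mu$-measure. Every rectifiable curve is covered by countably many arcs, up to a set of zero length [17, Theorem 15.21]. So the restriction of $\mu$ to $\mathcal C^c$ vanishes on all rectifiable curves. A set is *purely unrectifiable* if it meets each rectifiable curve in zero length.

We use the following classical facts.

- **(F1)** Put $\Theta(x)=\limsup_{r\to0}\mu(B_r(x))/r$. Then $\mathcal H^1\{\Theta>t\}\le C/t$ for every $t>0$ [17, Theorem 6.9].
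- **(F2)** A Borel set of finite length is the union of a purely unrectifiable Borel set and a set covered by countably many rectifiable curves [17, Theorem 15.6].
- **(F3)** (Besicovitch–Federer.) A purely unrectifiable Borel set of finite length projects to a null set on almost every line [17, Theorem 18.1].
- **(F4)** For a finite measure $\nu$ on $\mathbb R$, put $D\nu(t)=\lim_{r\to0}\nu([t-r,t+r])/(2r)$. This limit exists Lebesgue-almost everywhere and has integral at most $\nu(\mathbb R)$. It exists in $(0,\infty]$ at $\nu$-almost every point, and it is infinite $\nu$-almost everywhere if $\nu$ is singular [19, Theorems 7.14 and 7.15].

## 3.1 The Vote Away from Curves

**Lemma 3.1.1.** The projection condition holds on $\mathcal C^c$.

*Proof.* Let $\nu_\theta$ be the image of $\mu$ under $\langle\cdot,\theta\rangle$, and let $D=D\nu_\theta(\langle X,\theta\rangle)$. By (F4), $D>0$ almost surely. If $\Pi_n>\delta R_n$, then for each $a>0$ we have $n\Pi_n>\delta a$ or $nR_n<a$. Hence
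$$\limsup_n\mathbb P(\Pi_n>\delta R_n\mid X,\theta)\le\inf_{a>0}\big(e^{-2\delta aD}+a\,\Theta(X)\big).$$
By dominated convergence, it suffices to show that the right side vanishes almost surely on $\{X\notin\mathcal C\}$. It vanishes if $\Theta(X)=0$. It also vanishes if $\Theta(X)<\infty$ and $D=\infty$.

By (F1), the set $\{\Theta=\infty\}$ has zero length, so it is $\mu$-null. By (F1) and (F2), each set $\{\Theta>1/m\}\setminus\mathcal C$ is, up to a $\mu$-null set, a purely unrectifiable set $U$ of finite length. By (F3), the projection of $\mu|_U$ is singular for almost every $\theta$. This projection is dominated by $\nu_\theta$, so (F4) gives $D=\infty$ almost surely on $\{X\in U\}$. ∎

## 3.2 The Vote on Curves

Let $W_{(j)}$ be the weight of the $j$th closest sample point to $X$ in the Euclidean norm, with ties ordered by index.

**Lemma 3.2.1.** Every local isotropic vote satisfies $\mathbb E[(1-W_{(1)})\mathbf 1_{\mathcal C}(X)]\to0$.

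*Proof.* It suffices to treat one arc $\mathcal C_0$, with parametrization $\gamma$. On it, $\mu$ has a density $g$ with respect to arc length. Normalize the norms as in (1.2). For $h\in\{1,1/2,1/3,\dots\}$, let $\nu_\theta^h$ be the image under $\langle\cdot,\theta\rangle$ of $\mu$ restricted to $\{y:0<\operatorname{dist}(y,\mathcal C_0)\le h\}$.

Almost every pair $(x,\theta)$ with $x=\gamma(t)\in\mathcal C_0$ has these three properties:

- $t$ is an interior Lebesgue point of $g$, and $g(t)>0$;
- $\langle\gamma'(t),\theta\rangle\ne0$;
- $D\nu_\theta^h(\langle x,\theta\rangle)\to0$ as $h\to0$.

Only the last needs proof. The measures $\nu_\theta^h$ decrease and their masses tend to zero, so $D\nu_\theta^h\to0$ Lebesgue-almost everywhere by (F4). For almost every $\theta$, the $C^1$ function $\langle\gamma(\cdot),\theta\rangle$ has nonzero derivative almost everywhere. Preimages of null sets under it are therefore null.

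Fix such a pair. As $y\to x$ along the arc, the direction of $y-x$ approaches $\pm\gamma'(t)$. Every norm satisfying (1.2) with this $\theta$ is 1-Lipschitz and has $\rho(\gamma'(t))\ge|\langle\gamma'(t),\theta\rangle|>0$. So there are numbers $\varepsilon_h\to0$, the same for all such norms, with
$$1-\varepsilon_h\le\frac{\rho(y-x)}{\rho(\gamma'(t))\,|y-x|}\le1+\varepsilon_h\qquad(y\in\mathcal C_0,\ 0<|y-x|\le h).$$

Let $R'\le R''$ be the distances from $x$ to the two closest sample points on the arc. Since $\mu(\mathcal C_0\cap B_r(x))\sim2g(t)r$, the pair $(nR',nR'')$ converges in law to the first two points of a Poisson process of rate $2g(t)$. For $b>0$, let $\mathcal E$ be the event that

- $R'\le b/n$ and $(1+\varepsilon_h)R'<(1-\varepsilon_h)R''$, and
- no sample point $y\notin\mathcal C_0$ has both $|y-x|\le h$ and $|\langle y-x,\theta\rangle|\le b/n$.

The second requirement fails with limiting probability at most $2b\,D\nu_\theta^h(\langle x,\theta\rangle)$. So $\limsup_n\mathbb P(\mathcal E^c\mid x,\theta)$ tends to zero if we let $h\to0$ and then $b\to\infty$.

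Suppose that $\mathcal E$ occurs and $b/n\le h$. The closest sample point on the arc is then the unique Euclidean nearest neighbour. It is also strictly $\rho$-closer to $x$ than any other sample point within Euclidean distance $h$. Hence
$$1-w^\rho_{(1)}(x)\le\mathbf 1_{\mathcal E^c}+\sum_iw_i^\rho(x)\mathbf 1\{|X_i-x|>h\}.$$
We take expectations on $\{X\in\mathcal C_0\}$ and let $n\to\infty$, then $h\to0$, then $b\to\infty$. The second term vanishes by locality, and the first by dominated convergence. ∎

Cover and Hart [8] showed that the error of 1-NN at a point tends to $2\eta(1-\eta)$. We now see that voting removes this loss away from curves and leaves it unchanged on them.

**Theorem 3.2.2.** Let $\mu$ vanish on sets of zero length, and put
$$\ell^\dagger=\int_{\mathcal C}2\eta(1-\eta)\,d\mu+\int_{\mathcal C^c}\min\{\eta,1-\eta\}\,d\mu .$$

1. Every local isotropic vote has $\liminf_nL_n\ge\ell^\dagger$.
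2. There is $\lambda_n^0=o(n)$, depending only on $\mu$, such that the stretched vote has $L_n\to\ell^\dagger$ whenever $\lambda_n^0\le\lambda_n=o(n)$.
3. The conditions of Theorem 2.4.1 hold if and only if every rectifiable curve has $\mu$-measure zero.

*Proof.* Consider a local isotropic vote on the event $\{X\in\mathcal C\}$. By Lemma 3.2.1, with probability tending to one it predicts the label of the Euclidean nearest neighbour $X_{(1)}$. By the same lemma and (1.3), $\eta(X_{(1)})\to\eta(X)$ in probability on this event. So the error on $\mathcal C$ tends to the first integral. The error on $\mathcal C^c$ is at least the second integral, which proves the first statement.

For the stretched vote, Lemmas 2.1.1, 2.1.2 and 3.1.1, together with (1.4), show that the error on $\mathcal C^c$ tends to the second integral. This proves the second statement.

If $\mu(\mathcal C)=0$, Lemma 3.1.1 gives the projection condition. If $\mu(\mathcal C)>0$, then $\ell^\dagger>\ell^*$ for $\eta\equiv2/3$, so condition (b) of Theorem 2.4.1 fails. ∎

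**Example 3.2.3.** Suppose that $cr^s\le\mu(B_r(x))\le Cr^s$ for all $x$ in the support and all $r\le1$, where $s>0$.

If $s>1$, the stretched vote is consistent by Corollary 2.4.3. If $s=1$, Theorem 3.2.2 applies. No isotropic vote is consistent on the uniform measure on a circle. In contrast, the stretched vote is consistent on the natural measure on the four-corner Cantor set, which is purely unrectifiable.

If $s<1$, then (1.1) gives, for $x$ in the support,
$$\mathbb P(\Pi_n(x)\le r)\le n\int\min\{1,C_dr/|y-x|\}\,d\mu(y)\le Cnr^s .$$
Also $\mathbb P(R_n(x)\ge r)\le e^{-cnr^s}$. So $\Pi_n$ and $R_n$ are both of order $n^{-1/s}$, and no isotropic vote is consistent.

# Chapter 4. Rates of Convergence

In this chapter we assume that $\mu$ has a density $f$, so that ties have probability zero. We bound the mean squared error of the stretched vote, show that the bound is sharp in the plane, and then compare the vote with $k$-NN.

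Estimates that interpolate and are nevertheless consistent, or even minimax, have been built from singular weights by Devroye, Györfi and Krzyżak [9] and by Belkin, Rakhlin and Tsybakov [3]. Here no weights are prescribed, and a singularity of order $1/|X_i-x|$ arises from the vote itself.

It is convenient to rescale the stretched norm to
$$\|v\|_\theta=\max\{|v|,\ \lambda|\langle v,\theta\rangle|\}.$$
Its unit ball $K_\theta$ has volume at least $c/\lambda$. This volume is asymptotic to $2\omega_{d-1}/\lambda$ as $\lambda\to\infty$.

## 4.1 Rates for the Stretched Vote

The packing argument at the start of the next proof is standard for nearest neighbour distances; see [5, Chapter 2].

**Theorem 4.1.1.** Let $f$ be bounded and supported in the unit ball. Let $|\eta(x)-\eta(y)|\le H|x-y|^\beta$, where $0<\beta\le1$. For $2\le\lambda\le n$, the stretched vote satisfies
$$\mathbb E(\eta_n(X)-\eta(X))^2\le C\Big(\frac\lambda n\Big)^{2\beta/d}+C\begin{cases}1/\lambda&\text{if }d\ge3,\\(\log\lambda)/\lambda&\text{if }d=2,\end{cases}$$
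where $C$ depends only on $d$, $H$ and $\sup f$. The best choice of $\lambda$ gives the rate $n^{-2\beta/(2\beta+d)}$ for $d\ge3$, and $(\log n/n)^{\beta/(\beta+1)}$ for $d=2$.

*Proof.* Let $S=\min\{1,\min_{i\ge2}\|X_i-X\|_\theta\}$, and define the same quantity for each of the $n$ points $X,X_2,\dots,X_n$ relative to the others. The open $\|\cdot\|_\theta$-balls with half these radii are disjoint and lie in $B_{3/2}(0)$. By exchangeability,
$$\mathbb E[S^d\mid\theta]\le C\lambda/n.\tag{4.1}$$
Let $z$ be the $\|\cdot\|_\theta$-nearest neighbour of $X$. Then $|z-X|\le2S$. Since $2\beta\le d$, the first term of (1.4) has mean at most $C(\lambda/n)^{2\beta/d}$.

The sum $\sum_iW_i^2$ is the conditional probability that $z$ is also the nearest neighbour for an independent direction $\theta'$. By symmetry, at the cost of a factor 2, we may further require $\|z-X\|_{\theta'}\le\|z-X\|_\theta$. Applying (1.1) to $\theta'$, we find
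$$\mathbb E\sum_iW_i^2\le2C_d\,\mathbb E\,\varphi(z-X),\qquad\text{where }\varphi(v)=\frac{\|v\|_\theta}{\lambda|v|}\le1 .$$
If $\|z-X\|_\theta>1$ then $S=1$, and this has probability at most $C\lambda/n$. Otherwise, $z=X_1$ implies $\|X_1-X\|_\theta\le S$. The function $\varphi$ is homogeneous of degree zero, so (4.1) gives
$$\mathbb E\,\varphi(z-X)\le\frac{C\lambda}n+n\sup f\cdot\mathbb E\int_{SK_\theta}\varphi\le\frac{C\lambda}n+C\lambda\int_{K_\theta}\varphi .$$
Finally,
$$\lambda\int_{K_\theta}\varphi\le\int_{K_\theta}\min\{\lambda,1/|v|\}\,dv\le\frac2\lambda\int_{u\in\mathbb R^{d-1},\,|u|\le1}\min\{\lambda,1/|u|\}\,du .$$
The last integral is bounded if $d\ge3$, and is $O(\log\lambda)$ if $d=2$. Since $\lambda/n\le(\lambda/n)^{2\beta/d}$, the result follows. ∎

For $d\ge3$ this gives $L_n-\ell^*=O(n^{-\beta/(2\beta+d)})$. Both this rate and the rate for the squared error are minimax among all learning rules [23].

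## 4.2 Necessity of the Logarithm in the Plane

Thin convex sets through a point of the plane must overlap substantially near that point. This is the source of the logarithm in Córdoba's Kakeya estimate [7], and it affects every vote.

**Theorem 4.2.1.** Let $\mu$ be uniform on the unit disc in $\mathbb R^2$, and let $0<\beta\le1$. For all large $n$ and every random norm, isotropic or not, there is a regression function with $|\eta(x)-\eta(y)|\le|x-y|^\beta$ such that
$$\mathbb E(\eta_n(X)-\eta(X))^2\ge c_\beta\,(\log n/n)^{\beta/(\beta+1)} .$$

*Proof.* Put $h=(\log n/n)^{1/(2\beta+2)}$, so that the required bound is $c\,h^{2\beta}$. Given $\rho$, choose $t$ so that $K=\{v:\rho(v)\le t,\ |v|\le1/2\}$ has area $1/n$.

Let $|x|\le1/2$ and let $A\subseteq K$ be a Borel set. Any sample point within $\rho$-distance $t$ of $x$ lies in $x+3K$. Consider the event that exactly one sample point lies in $x+3K$, and that it lies in $x+A$. Its probability is at least
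$$\frac{n\operatorname{vol}(A)}\pi\Big(1-\frac9{\pi n}\Big)^{n-1}\ge cn\operatorname{vol}(A),\tag{4.2}$$
and on this event that point is the $\rho$-nearest neighbour $z$.

Let $a$ and $b$ be the circumradius and inradius of $K$. The set $K$ lies in a strip of width $2b$, and it contains a centred rhombus with half-diagonals $a$ and $b$. Thus $2ab\le1/n\le4ab$ and $b\le n^{-1/2}$. It follows that
$$\operatorname{vol}(K\setminus B_{a/4}(0))\ge\frac1n-ab\ge\frac1{2n},\tag{4.3}$$
$$\operatorname{vol}(K\cap B_u(0))\ge2b\min\{a,u\}\ge\frac1{2n}\min\{1,u/a\}\qquad(u\ge n^{-1/2}).\tag{4.4}$$
There are two cases.

(i) Suppose $\mathbb P(a\ge h)\ge1/2$. By (4.2) and (4.3), $\mathbb P(|z-X|\ge h/4)\ge c$. Draw $\xi$ uniformly from $[-1/h,1/h]^2$ and $\phi$ uniformly from $[0,2\pi]$. Put $g(x)=\cos(\langle\xi,x\rangle+\phi)$ and $\eta=1/2+h^\beta g/4$. This $\eta$ satisfies the Hölder condition. Averaging also over $\xi$ and $\phi$,
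$$\mathbb E\big[(\eta(X)-\eta_n(X))g(X)\big]=\frac{h^\beta}8\,\mathbb E\big[1-\cos\langle\xi,z-X\rangle\big]\ge ch^\beta .$$
By the Cauchy–Schwarz inequality, some choice of $\xi$ and $\phi$ gives the required bound.

(ii) Suppose $\mathbb P(a<h)>1/2$. Take $\eta\equiv1/2$, so that the mean squared error is $\frac14\mathbb E\sum_iW_i^2$. For an integer $1\le m\le nh^2$, put $u=\sqrt{m/n}$ and $A=K\cap B_u(0)$. When $a<h$, the event in (4.2) has probability at least $cu/h$, by (4.4).

Given that event, the number of other sample points in $B_u(x)$ has mean at most $2m$. So with conditional probability at least $1/2$, the point $z$ is among the $4m$ Euclidean nearest neighbours. Hence
$$\mathbb E\sum_{j\le4m}W_{(j)}\ge c\sqrt{\frac m{nh^2}} .$$
Hardy's inequality states that $\sum_l(l^{-1}\sum_{j\le l}W_{(j)})^2\le4\sum_jW_{(j)}^2$. Keeping only the terms $l=4m$, we obtain
$$\mathbb E\sum_iW_i^2\ge c\sum_{m\le nh^2}\frac1{m\,nh^2}\ge\frac{c\log n}{nh^2}=c\,h^{2\beta}.\qquad∎$$

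## 4.3 Comparison with $k$-NN

Fix a point $x$ with $f(x)>0$, near which $f$ is $C^1$ and $\eta$ is $C^2$. Put
$$\sigma^2=\eta(1-\eta),\qquad b=\frac{\frac12\Delta\eta+\langle\nabla\eta,\nabla f\rangle/f}{(d+2)(\omega_df)^{2/d}},$$
with all functions evaluated at $x$. Let $n^\epsilon\le k\le n^{1-\epsilon}$ for some $\epsilon>0$. The classical expansion of the mean squared error of the Euclidean $k$-NN estimate of $\eta(x)$ is
$$\frac{\sigma^2}k+b^2\Big(\frac kn\Big)^{4/d}+o\Big(\frac1k+\Big(\frac kn\Big)^{4/d}\Big);\tag{4.5}$$
see [5, Chapter 14]. Samworth [20] showed that weighting or bagging improves on $k$-NN by a factor depending only on $d$. Xing, Song and Cheng [22] did the same for singular weights. We make the analogous comparison for the vote. It involves the constants
$$m_d=\Gamma\Big(2+\frac2d\Big)\frac{(d-1)(d+2)}{d(d+1)},\qquad V_d=\frac{4(d-1)^2}{d(d-2)}\int_0^{1/2}t^{1-1/d}(1-t)^{1/d}\,dt,\qquad Q_d=V_d\,m_d^{d/2}.$$

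**Lemma 4.3.1.** We have $Q_d<1$ for every $d\ge4$.

*Proof.* Both factors of $V_d$ decrease in $d$. With $a=1/d$, the bound $(1-t)^a\le1-at-a(1-a)t^2/2$ gives
$$V_d\le\frac{(d-1)^2}{d(d-2)}\,2^a\Big(\frac1{2-a}-\frac a{2(3-a)}-\frac{a(1-a)}{8(4-a)}\Big).$$
Hence $V_4<0.696$, $V_5<0.631$ and $V_9<0.557$.

Since $\log\Gamma$ is convex and $\Gamma(2)=1$, we have $\Gamma(2+2/d)^{d/2}\le\Gamma(5/2)^2=9\pi/16<1.768$ for $d\ge4$. The remaining factor $(1-\frac2{d(d+1)})^{d/2}$ equals $0.81$ for $d=4$. It is at most $e^{-1/9}<0.895$ for $5\le d\le8$, and it is always less than 1. The three products $0.696\cdot1.768\cdot0.81$, $0.631\cdot1.768\cdot0.895$ and $0.557\cdot1.768$ are all less than 1. ∎

**Theorem 4.3.2.** Let $d\ge3$, and let $x$ and $k$ be as above. The stretched vote with $\lambda=2(\omega_{d-1}/\omega_d)\,m_d^{-d/2}\,k$ satisfies
$$\mathbb E(\eta_n(x)-\eta(x))^2=Q_d\,\frac{\sigma^2}k+b^2\Big(\frac kn\Big)^{4/d}+o\Big(\frac1k+\Big(\frac kn\Big)^{4/d}\Big).$$

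*Proof.* In this proof $W_i=W_{ni}(x)$. Define $h$ by $nf(x)\operatorname{vol}(K_\theta)h^d=1$. Then
$$\lambda\sim2\omega_{d-1}nf(x)h^d,\qquad\omega_dnf(x)h^d\sim m_d^{-d/2}k.\tag{4.6}$$
For fixed $t$ we have $n\mu(x+thK_\theta)\to t^d$. For large $n$ this quantity is at least $t^d/2$ whenever $th\le\sqrt h$.

Let $S$ be the second smallest of the numbers $\|X_i-x\|_\theta$. Given $\theta$, the law of $(S/h)^d$ tends to the gamma law with shape 2. Moreover, $\mathbb P(S>th\mid\theta)\le Ce^{-ct^d}$ for $th\le\sqrt h$. In particular, $\mathbb P(S>\sqrt h)$ is smaller than any power of $1/n$, and we may disregard this event.

*The bias.* Given $\theta$ and $S$, the nearest neighbour $z$ has the law $\mu$ conditioned on $x+SK_\theta$. The set $K_\theta$ is symmetric. The second moment matrix of its uniform law tends to $(I-\theta\theta^\top)/(d+1)$, whose mean is $\frac{d-1}{d(d+1)}I$. Taylor's formula for $\eta$ and $f$ therefore gives
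$$\mathbb E\,\eta_n(x)-\eta(x)=h^2\,\Gamma\Big(2+\frac2d\Big)\frac{d-1}{d(d+1)}\Big(\frac{\Delta\eta}2+\frac{\langle\nabla\eta,\nabla f\rangle}f\Big)+o(h^2).$$
By (4.6), this is $(b+o(1))(k/n)^{2/d}$.

*The label noise.* Let $\theta'$ be an independent copy of $\theta$. Then
$$\mathbb E\sum_iW_i^2=n\int\mathbb E\big(1-\mu(U\cup U')\big)^{n-1}f(y)\,dy,$$
where $U=x+\|y-x\|_\theta K_\theta$ and $U'$ is defined likewise with $\theta'$. We may restrict to the region where both radii are at most $\sqrt h$.

Write $y=x+hru$ with $|u|=1$, and put $t=\lambda r\langle u,\theta\rangle$ and $t'=\lambda r\langle u,\theta'\rangle$. Then $\|y-x\|_\theta=h\max\{r,|t|\}$. The density of $t$ is
$$\frac\kappa{\lambda r}\Big(1-\frac{t^2}{\lambda^2r^2}\Big)^{(d-3)/2}\quad\text{on }|t|<\lambda r,\qquad\text{where }\kappa=\frac{(d-1)\omega_{d-1}}{d\,\omega_d}.$$
The directions of the components of $\theta$ and $\theta'$ orthogonal to $u$ are uniform, and are independent of each other and of $t,t'$. As $d\ge3$, they are almost surely not parallel. With these directions and $r,t,t'$ fixed, we thus have $\operatorname{vol}(U\cap U')=O(h^d/\lambda^2)=o(1/n)$. Hence
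$$\big(1-\mu(U\cup U')\big)^{n-1}\to\exp\big(-\max\{r,|t|\}^d-\max\{r,|t'|\}^d\big).$$
After we remove the factor $nh^d/\lambda^2$, the integrand is dominated by $Cr^{d-3}\exp(-c\max\{r,|t|,|t'|\}^d)$, which is integrable. Therefore
$$\mathbb E\sum_iW_i^2\sim nf(x)h^d\,d\,\omega_d\,\frac{4\kappa^2}{\lambda^2}\int_0^\infty r^{d-3}G(r)^2\,dr,$$
where
$$G(r)=\int_0^\infty e^{-\max\{r,t\}^d}dt=\int_{r^d}^\infty s^{1/d}e^{-s}\,ds .$$
By Fubini's theorem and homogeneity,
$$\int_0^\infty r^{d-3}G(r)^2dr=\frac1{d-2}\iint(ss')^{1/d}\min\{s,s'\}^{1-2/d}e^{-s-s'}ds\,ds'=\frac4{d-2}\int_0^{1/2}t^{1-1/d}(1-t)^{1/d}dt .$$
With (4.6), this gives $\mathbb E\sum_iW_i^2\sim V_d/(\omega_dnf(x)h^d)\sim Q_d/k$. The function $\eta$ is continuous at $x$, so the labels contribute
$$\mathbb E\sum_iW_i^2\,\eta(X_i)(1-\eta(X_i))=(Q_d\sigma^2+o(1))/k .$$

*The sample points.* It remains to bound the variance of $\sum_iW_i\eta(X_i)$. Deleting $X_i$ changes this sum by at most $C\sqrt h\,W_i+\mathbb P_\theta(S>\sqrt h)$. By the Efron–Stein inequality, the variance is at most
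$$Ch\,\mathbb E\sum_iW_i^2+2n\,\mathbb P(S>\sqrt h)=o(1/k).$$
The mean squared error is the squared bias plus these two variances. ∎

Numerically, $Q_3\approx1.24$, $Q_4\approx0.99$ and $Q_5\approx0.91$, and $Q_d$ tends to about $0.76$. The ratio $\lambda/k$ depends only on $d$. So for $d\ge4$ one can replace $k$-NN by the vote without knowing anything about the distribution. If $k$ has the optimal order $n^{4/(d+4)}$, this strictly reduces the asymptotic mean squared error (4.5) at every point $x$ as above with $\sigma^2>0$.

# Chapter 5. Future Prospects

Several questions are left open.

- Theorem 3.2.2 gives no rate on purely unrectifiable sets. Its proof suggests that the rate on the four-corner Cantor set is tied to the decay of the average projected length of its neighbourhoods, that is, to the Favard length problem.
- Theorem 4.3.2 concerns the estimate of $\eta$. We have not derived the corresponding expansion of the misclassification error, and we have not tested the vote on datasets. We also do not know whether some other vote improves on $k$-NN when $d=3$.
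- The proof of necessity uses convexity, in Lemmas 1.2.2 and 1.3.2. Quasinorms performed well in several of Hatko's experiments, and a vote over random quasinorms may be consistent on more measures. It would be interesting to find the condition that replaces Definition 2.0.1 for them.
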